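# On sharp dimension bounds in the KKM lemma and generalized variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** The KKM lemma of Brézis, Nirenberg and Stampacchia, in the form given by Fakhar and Zafarani, combines a closedness condition on all polytopes with a limit condition tested on segments. We study the trade-off between the dimensions in these two conditions on a compact convex set of finite dimension $n$. If the limit condition is tested on polytopes of dimension at most $d\ge1$, it suffices that the values of the KKM map be closed on polytopes of dimension at most $n-\lfloor n/(d+1)\rfloor$. If $d\ge2$ and the test polytopes contain the original segments, the bound becomes $n-\lfloor (n-1)/d\rfloor$. We construct examples showing that neither number can be lowered, for any $n$ and any such $d$. The first bound is sharp even for variational inequalities with bounded single-valued operators.

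**Keywords** Fan's KKM theorem · Variational inequality · Segmentary closed mapping · General position

**Mathematics Subject Classification** 47H04 · 47H10 · 49J40 · 49J53

## 1 Introduction

The theorem of Hartman and Stampacchia [10] solves variational inequalities for continuous operators on compact convex subsets of $\mathbb R^n$. Many of its extensions divide continuity into two weaker assumptions: continuity on finite dimensional sets, and a condition which permits a passage to the limit. In this paper we determine how much of the first assumption is needed, for two natural families of conditions of the second kind.

Let $K$ be a nonempty convex subset of a real Hausdorff topological vector space (t.v.s.) $X$ with dual $X^*$. For $F:K\to X^*$, the problem VI$(K,F)$ asks for $\bar y\in K$ with
$$\langle F(\bar y),\bar y-x\rangle\le0\quad\forall x\in K.$$
For $T:K\rightrightarrows X^*$, the problem GVI$(K,T)$ asks for $\bar y\in K$ and $\bar y^*\in T(\bar y)$ with
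$$\langle \bar y^*,\bar y-x\rangle\le0\quad\forall x\in K.$$

We fix some terminology. A polytope is the convex hull of a nonempty finite set. We write $|\cdot|$ for the Euclidean norm and $a^+=\max\{a,0\}$. A map $\Gamma:K\rightrightarrows K$ is called

(i) a *KKM map* if $\operatorname{conv}A\subseteq\bigcup_{x\in A}\Gamma(x)$ for all finite $A\subseteq K$;

(ii) *transfer closed-valued on* $D\subseteq K$ if, whenever $x,y\in D$ and $y\notin\Gamma(x)$, some $x'\in D$ satisfies $y\notin\operatorname{cl}_D(\Gamma(x')\cap D)$;

(iii) *$m$-closed* if $\Gamma(x)\cap Q$ is closed for every $x\in K$ and every polytope $Q\subseteq K$ of dimension at most $m$.

Fan [9] proved that a KKM map with closed values on a compact convex set has a common point, and Tian [15] weakened closedness to transfer closedness. Brézis, Nirenberg and Stampacchia [3] assumed closedness on finite dimensional subspaces together with a limit condition. Their lemma was refined by Chowdhury and Tan [5], Ding and Tarafdar [7] and Kalmoun [12]. Following a remark in [3], Fakhar and Zafarani based their existence theory on the next form of it.

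**Lemma 1.1** [8] *A map $\Gamma:K\rightrightarrows K$ satisfies $\bigcap_{x\in K}\Gamma(x)\ne\emptyset$ under the following assumptions:*

(A1) *$\Gamma$ is a KKM map;*

(A2) *$\Gamma$ is transfer closed-valued on every polytope in $K$;*

(A3) *$\operatorname{cl}_K\big(\bigcap_{u\in I}\Gamma(u)\big)\cap I=\big(\bigcap_{u\in I}\Gamma(u)\big)\cap I$ for every segment $I=[x,y]\subseteq K$;*

(A4) *$\operatorname{cl}_K\big(\bigcap_{x\in B}\Gamma(x)\big)$ is compact for some nonempty compact convex $B\subseteq K$.*

Here (A2) involves polytopes of every dimension, while (A3) involves only segments. We let both dimensions vary. Say that $\Delta\subseteq K$ *excludes* $U\subseteq K$ if $U\cap\bigcap_{u\in\Delta}\Gamma(u)=\emptyset$, and consider the following conditions.

$(E_d)$ If $y\in K\setminus\bigcap_{x\in K}\Gamma(x)$, then some polytope $\Delta\subseteq K$ of dimension at most $d$ excludes a neighborhood of $y$ in $K$.

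$(S_d)$ If $x,y\in K$ and $y\notin\Gamma(x)$, then some polytope $\Delta$ of dimension at most $d$, with $[x,y]\subseteq\Delta\subseteq K$, excludes a neighborhood of $y$ in $K$.

Condition (A3) gives $(S_1)$ with $\Delta=[x,y]$. Moreover $(S_d)$ implies $(E_d)$, and $(E_0)$ is transfer closedness on $K$. Condition $(E_d)$ is analogous to Reny's finite deviation property for games [13], with a bound on the dimension.

For compact $K$, any $(E_d)$ can replace (A3) in Lemma 1.1. Indeed, if there were no common point, finitely many polytopes would together exclude $K$, and Tian's theorem would fail on their convex hull. The value of $d$ therefore matters only when we try to weaken (A2). Put
$$\alpha(n,d)=n-\Big\lfloor\frac{n}{d+1}\Big\rfloor,\qquad \beta(n,d)=n-\Big\lfloor\frac{n-1}{d}\Big\rfloor .$$
We prove that the least $m$ for which $m$-closedness guarantees a common point, for KKM maps on compact convex sets of dimension $n$, is

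- $\alpha(n,d)$ under $(E_d)$, for all $n,d\ge1$;
- $\beta(n,d)$ under $(S_d)$, for all $n\ge1$ and $d\ge2$.

For example, if the segments in (A3) are enlarged to triangles, the exact answer is $\lfloor n/2\rfloor+1$.

The results in [3,5,7,8,12] assume closedness or transfer closedness on polytopes of full dimension when $K$ is finite dimensional. Tian's theorem is the case $d=0$, where no further closedness is needed. Other work on discontinuous maps assumes local preservation of direction [11], or bounds the jumps and obtains approximate fixed points [1]. We know of no earlier determination of the thresholds above.

Our existence results rest on the following lemma, which is proved in the Appendix. The proof combines general position with Browder's partition of unity argument [4].

**Lemma 1.2** *Let $\Gamma:K\rightrightarrows K$ be an $m$-closed KKM map, and let $D\subseteq K$ be a triangulated polytope. Suppose that some of the vertices $v$ of the triangulation are labelled by polytopes $\Delta_v\subseteq D$. Then the following statements cannot all hold:*

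(L1) *each $\Delta_v$ excludes the closed star of $v$;*

(L2) *every maximal simplex has a labelled vertex, and every simplex without labelled vertices has dimension at most $m$;*

(L3) *if $j\ge1$ labelled vertices span a simplex, then the convex hull of their labels has dimension at most $m+j-1$.*

Our examples use the next lemma. The device of hiding a discontinuity in a curved cusp goes back to the example of Genocchi and Peano; see [6].

**Lemma 1.3** *Let $V$ be a Euclidean space of dimension $q\ge1$ and $\theta\in V$ a unit vector. There are a map $p$ from $V$ to its unit sphere and a set $\Omega\subseteq V\setminus\{0\}$ such that:*

(a) *$p$ is continuous on $V\setminus\{0\}$, and $p(z)=z/|z|$ for $|z|\ge1$;*

(b) *$p(z)\to p(0)=-\theta$ as $z\to0$ outside $\Omega$, while $z/|z|\to\theta$ as $z\to0$ in $\Omega$;*

(c) *the restriction of $p$ to every proper affine subspace is continuous.*

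*Proof* Take orthonormal coordinates with $\theta=(1,0,\dots,0)$, and put
$$\Omega=\{z:\ z_1>0,\ \ 0<z_i<z_{i-1}^2\ \text{ for }2\le i\le q\}.$$
This open set contains the curve $z_1>0$, $z_i=z_{i-1}^2/2$. For each $s>0$ the curve has exactly one point of norm $s$, say $s\gamma(s)$. The map $\gamma$ is continuous, and $\gamma(s)\to\theta$ as $s\to0$.

By Urysohn's lemma there is a continuous $\varphi:V\setminus\{0\}\to[0,1]$ which equals $1$ on the curve and on $\{|z|\ge1\}$, and equals $0$ on $\{0<|z|\le1/2\}\setminus\Omega$. The vector
$$\varphi(z)\frac z{|z|}-(1-\varphi(z))\gamma(|z|)$$
could vanish only if $\varphi(z)=1/2$ and $z$ lay on the curve, which is impossible. Let $p(z)$ be its normalization, and let $p(0)=-\theta$. Then (a) and (b) hold.

Consider a nonzero linear form $\sum a_lz_l$, and let $a_i$ be its first nonzero coefficient. The form equals $z_i(a_i+o(1))$ as $z\to0$ in $\Omega$. Hence every proper linear subspace misses $\Omega$ near $0$, and (c) follows. ∎

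## 2 Main results

We first prove the two intersection theorems and apply the first of them to GVI$(K,T)$. We then construct the examples which show that both are best possible.

**Theorem 2.1** *Let $n,d\ge1$, and let $K$ be a compact convex set of dimension $n$. If $\Gamma:K\rightrightarrows K$ is an $\alpha(n,d)$-closed KKM map satisfying $(E_d)$, then $\bigcap_{x\in K}\Gamma(x)\ne\emptyset$.*

*Proof* Suppose that the intersection is empty. Cover $K$ by finitely many relatively open sets, each excluded by a polytope of dimension at most $d$. Let $D$ be the convex hull of these polytopes. Triangulate $D$ so finely that every closed star lies in a member of the cover, and label each vertex by the corresponding polytope. Then (L1) and (L2) hold.

Put $k=\lfloor n/(d+1)\rfloor$ and $m=n-k$, so that $kd\le m$. The convex hull of $j$ labels has dimension at most $\min\{n,\,jd+j-1\}$. If $j\le k$, then $jd+j-1\le m+j-1$. If $j>k$, then $n\le m+j-1$. Thus (L3) holds, contrary to Lemma 1.2. ∎

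Under $(S_d)$ we can make many neighboring labels intersect, which lowers the dimension of their convex hull. The subdivision used for this is the standard one for prisms; see [14] for the piecewise linear background.

**Theorem 2.2** *Let $n\ge1$ and $d\ge2$, and let $K$ be a compact convex set of dimension $n$. If $\Gamma:K\rightrightarrows K$ is a $\beta(n,d)$-closed KKM map satisfying $(S_d)$, then $\bigcap_{x\in K}\Gamma(x)\ne\emptyset$.*

*Proof* Put $k=\lfloor(n-1)/d\rfloor$ and $m=n-k$. If $k=0$, Theorem 2.1 applies. Let $k\ge1$, and suppose that the intersection is empty.

*First step: a supply of labels.* We construct finite families $\emptyset=\mathcal C_{-1}\subseteq\mathcal C_0\subseteq\dots\subseteq\mathcal C_{k-1}$ of pairs $(\Delta,C)$. In each pair $C\subseteq K$ is closed, and $\Delta\subseteq K$ is a polytope of dimension at most $d$ which excludes $C$.

Given $\mathcal C_{q-1}$ and $y\in K$, use $(S_d)$ to choose the following polytopes of dimension at most $d$, each containing $y$ and excluding a neighborhood of $y$:

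- one polytope $\Sigma^y$;
- for each $(\Delta,C)\in\mathcal C_{q-1}$ with $y\in C$, a polytope $\Delta^y$ which meets $\Delta$.

The second choice is possible because $y\notin\Gamma(x)$ for some $x\in\Delta$.

Let $C_y$ be a closed neighborhood of $y$ excluded by each of these finitely many polytopes. Take it so small that
$$(\Delta,C)\in\mathcal C_{q-1},\quad C\cap C_y\ne\emptyset\quad\Longrightarrow\quad y\in C.\tag{1}$$
Choose a finite set $Y_q$ such that the interiors in $K$ of the sets $C_y$, $y\in Y_q$, cover $K$. Obtain $\mathcal C_q$ by adding to $\mathcal C_{q-1}$ all the pairs $(\Sigma^y,C_y)$ and $(\Delta^y,C_y)$ with $y\in Y_q$. The dependence of these choices on $q$ is suppressed in the notation.

Let $D$ be the convex hull of all polytopes occurring in $\mathcal C_{k-1}$. For a simplex $\sigma$ of a triangulation of $D$, let $N(\sigma)$ be the union of the simplices meeting $\sigma$. By the Lebesgue number lemma there is a triangulation $\mathcal T$ such that each simplex $\sigma$ of dimension $q\le k-1$ has a point $y(\sigma)\in Y_q$ with $N(\sigma)\subseteq C_{y(\sigma)}$.

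*Second step: subdivision of the $(k-1)$-skeleton.* Call a finite sequence of polytopes a *chain* if consecutive members intersect. By induction on $q\le k-1$, we subdivide the $q$-simplices $\sigma$ of $\mathcal T$, order all vertices linearly, and assign pairs to the vertices so that:

- a vertex $v$ in the relative interior of $\sigma$ receives a pair $(\Delta_v,C_{y(\sigma)})\in\mathcal C_q$;
- the labels of each $q$-simplex in the subdivision of $\sigma$, taken in order, form a chain.

For $q=0$, order the vertices arbitrarily and give $\sigma$ the pair $(\Sigma^{y(\sigma)},C_{y(\sigma)})$.

Let $q\ge1$, let $b$ be the barycenter of $\sigma$, and put $y=y(\sigma)$. Cone the subdivided boundary of $\sigma$ from $b$. Then subdivide the edges $[v,b]$ at their midpoints $v'$, in decreasing order of $v$. Over a boundary simplex with vertices $v_1<\dots<v_q$, this produces the simplices
$$[v_1,\dots,v_i,v_i',\dots,v_q']\quad(1\le i\le q),\qquad [v_1',\dots,v_q',b].\tag{2}$$
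Place the new vertices after all existing ones, with the $v'$ ordered as the $v$ and with $b$ last.

If a boundary vertex $v$ has the pair $(\Delta_v,C)$, then $C\supseteq N(\tau)\supseteq\sigma$ for some proper face $\tau$ of $\sigma$. Hence $y\in C$ by (1). We may therefore give $v'$ the pair $((\Delta_v)^y,C_y)$, and give $b$ the pair $(\Sigma^y,C_y)$. The labels of $v$ and $v'$ intersect, and all new labels contain $y$. So the labels of each simplex in (2) form a chain, and the induction is complete.

*Third step: the dimension count.* Subdivide the simplices of $\mathcal T$ of dimension at least $k$, in order of increasing dimension, by coning their subdivided boundaries from their barycenters. Leave these barycenters unlabelled.

The closed star of a labelled vertex in the relative interior of $\sigma\in\mathcal T$ lies in $N(\sigma)$, so (L1) holds. Every maximal simplex has a labelled vertex, since $k\ge1$. The vertices of an entirely unlabelled simplex are barycenters of simplices of distinct dimensions between $k$ and $n$. Such a simplex has dimension at most $n-k=m$, so (L2) holds.

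A simplex with $j$ vertices, all labelled, lies in the subdivided $(k-1)$-skeleton. Its labels are therefore obtained from a chain by deleting at most $k-j$ members, and they split into at most $k-j+1$ chains. The convex hull of a chain with $l$ members has dimension at most $ld$. Thus the convex hull of the $j$ labels has dimension at most $jd+k-j$. Since $j\le k$ and $d\ge2$,
$$j(d-2)+2k\le kd\le n-1 .$$
This gives $jd+k-j\le m+j-1$. Hence (L3) holds, contrary to Lemma 1.2. ∎

Theorem 2.1 yields a finite dimensional refinement of [8, Theorem 2.2]. For $B\subseteq K$, let $\operatorname{core}_K(B)$ be the set of $a\in B$ such that $]a,x]$ meets $B$ for every $x\in K\setminus B$. The passage from $B$ to $K$ below is that of [2,8].

**Corollary 2.1** *Let $n,d\ge1$. Let $B$ be a compact convex subset of dimension $n$ of the convex set $K\subseteq X$, and let $T:K\rightrightarrows X^*$ have nonempty weak\*-compact values. Put $f(x,y)=\inf_{y^*\in T(y)}\langle y^*,y-x\rangle$, and assume that:*

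(a) *$T$ is upper semicontinuous, for the weak\* topology, on every polytope in $B$ of dimension at most $\alpha(n,d)$;*

(b) *the map $\Gamma(x)=\{y\in B:f(x,y)\le0\}$, $x\in B$, satisfies $(E_d)$ on $B$;*

(c) *for each $y\in B\setminus\operatorname{core}_K(B)$, some $x\in\operatorname{core}_K(B)$ satisfies $f(x,y)\ge0$.*

*Then some $\bar y\in B$ satisfies $f(x,\bar y)\le0$ for all $x\in K$. If $T(\bar y)$ is convex, then GVI$(K,T)$ has a solution.*

*Proof* The function $f(\cdot,y)$ is concave and vanishes at $y$, so $\Gamma$ is a KKM map. Restrict the functionals to the finite dimensional span of $B$, where the pairing is jointly continuous. By Berge's theorem, $f(x,\cdot)$ is then lower semicontinuous on the polytopes in (a), for each $x\in B$. Theorem 2.1 gives $\bar y\in B$ with $f(\cdot,\bar y)\le0$ on $B$.

Choose $a\in\operatorname{core}_K(B)$ with $f(a,\bar y)\ge0$, taking $a=\bar y$ if $\bar y$ is in the core. If $f(x,\bar y)>0$ for some $x\in K\setminus B$, then $f(\cdot,\bar y)>0$ on $]a,x]$. This is impossible because $]a,x]$ meets $B$. The last assertion follows from Kneser's minimax theorem applied to $\langle y^*,\bar y-x\rangle$ on $T(\bar y)\times K$. ∎

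If $T$ is 0-segmentary closed in the sense of [8], then (b) holds with $d=1$ and $\Delta=[x,y]$. Upper semicontinuity on polytopes of dimension at most $\lceil n/2\rceil$ is then enough.

We turn to the lower bounds. The first shows that $\alpha(n,d)$ cannot be lowered in Theorem 2.1 or in Corollary 2.1.

**Theorem 2.3** *Let $n,d\ge1$, and let $K$ be the standard $n$-simplex in $\mathbb R^{n+1}$. There is a bounded map $F:K\to\mathbb R^{n+1}$ such that:*

(i) *$F$ is continuous on every polytope in $K$ of dimension less than $\alpha(n,d)$;*

(ii) *the KKM map $\Gamma(x)=\{y\in K:\langle F(y),y-x\rangle\le0\}$ satisfies $(E_d)$, with faces of $K$ as test polytopes;*

(iii) *VI$(K,F)$ has no solution.*

*Proof* Put $r=\lfloor n/(d+1)\rfloor+1$. Partition the $n+1$ coordinates into nonempty blocks $I_1,\dots,I_r$ of sizes $n_j\le d+1$, and put $\lambda_j(y)=\sum_{i\in I_j}y_i$. The subspace $V=\bigcap_j\ker\lambda_j$ has dimension $n+1-r=\alpha(n,d)\ge1$. The orthogonal projection $\pi$ onto $V$ is given by
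$$(\pi y)_i=y_i-\lambda_j(y)/n_j\qquad(i\in I_j).$$

Choose $c>1/r$ such that $\delta=1-(r-1)c>0$. Let $p:V\to V$ be given by Lemma 1.3. Put $z(y)=(d+1)\delta^{-1}\pi y$ and
$$F_i(y)=(\lambda_j(y)-c)^++\big(p_i(z(y))\big)^+\qquad(i\in I_j),$$
where $p_i$ denotes the $i$th coordinate in $\mathbb R^{n+1}$. Then $F$ is bounded, and (i) follows from Lemma 1.3(c).

We claim that
$$\langle F(y),y\rangle>0\quad\forall y\in K.\tag{3}$$
All the terms $F_i(y)y_i$ are nonnegative, and (3) is clear if some $\lambda_j(y)>c$. Otherwise $\lambda_j(y)\ge\delta$ for every $j$. The vector $p(z(y))$ is nonzero and has coordinate sum zero, so $p_i(z(y))>0$ for some $i$, say $i\in I_j$. It suffices to show that $y_i>0$.

If $|z(y)|\ge1$, then $p(z(y))$ is a positive multiple of $\pi y$, and so $y_i\ge(\pi y)_i>0$. If $|z(y)|<1$, then $|(\pi y)_i|<\delta/(d+1)\le\lambda_j(y)/n_j$, and again $y_i>0$. This proves (3).

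The relatively open sets $U_j=\{y\in K:\lambda_j(y)<c\}$ cover $K$. Let $y\in U_j$. Since $p(z(y))\in V$, there is $i\in I_j$ with $p_i(z(y))\le0$. Then $F_i(y)=0$, and (3) gives $\langle F(y),y-e_i\rangle>0$. Thus the face $\operatorname{conv}\{e_i:i\in I_j\}$, of dimension at most $d$, excludes $U_j$. This proves (ii) and (iii). ∎

For $(S_d)$ the test polytope has to pass through the point of discontinuity itself. This requires a different construction, in which some components of the vector field are scaled by the distance to the singular set.

**Theorem 2.4** *Let $n\ge1$ and $d\ge2$. There are a polytope $K$ of dimension $n$ and a $(\beta(n,d)-1)$-closed KKM map $\Gamma:K\rightrightarrows K$ which satisfies $(S_d)$ and has $\bigcap_{x\in K}\Gamma(x)=\emptyset$. For $d=2$ the test polytopes can be taken to be triangles or segments.*

*Proof* If $n\le d$, then $\beta(n,d)=n=\alpha(n,d)$, and the map in Theorem 2.3 satisfies $(S_d)$ with $\Delta=K$. So let $r=\lceil n/d\rceil\ge2$. Then
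$$\beta(n,d)-1=n-r,\qquad r-1\le n-r\le r(d-1).$$
Fix $\varepsilon=1/(24r)$ and $M=4/\varepsilon$.

*First step: a vector field without zeros.* Split $\mathbb R^n$ into coordinate subspaces
$$\mathbb R^n=E\oplus Y,\qquad Y=Y_1\oplus\dots\oplus Y_r,\qquad\dim Y_j\le d-1,$$
where $E$ is spanned by the first $r$ unit vectors $b_1,\dots,b_r$. Put $\theta=r^{-1/2}\sum_j b_j$, and choose a subspace $L\subseteq Y$ of dimension $r-1$. Write points as $y=\lambda+z$, with $\lambda\in L$ and $z\in L^\perp$. Let
$$Z=\{\lambda\in L:|\lambda|\le1\},\qquad Z^\circ=\{\lambda\in L:|\lambda|<1\}.$$
Apply Lemma 1.3 to $V=L^\perp$ and $\theta$, obtaining $p$ and $\Omega$. Note that $\dim V=n-r+1$.

Choose an orthogonal map $O$ of $\mathbb R^n$ with
$$O\theta=-\theta,\qquad O(L)=E\cap\theta^\perp,\qquad\det O=(-1)^n.$$
The determinant can be prescribed because $L\oplus\mathbb R\theta$ has codimension $n-r\ge1$. Define $s_j(y)\in\mathbb R$ and $t_j(y)\in Y_j$ by
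$$G(y):=O\big(y+(1-|\lambda|)^+p(z)\big)=\sum_j s_j(y)b_j+\sum_j t_j(y).$$
A zero of $G$ would have $\lambda=0$ and $p(z)=-z$. Then $|z|=1$, so that $p(z)=z$, a contradiction. Thus $G$ has no zeros.

Since $O(L^\perp)=\mathbb R\theta\oplus Y$, we have
$$s_i(y)-s_j(y)=\langle O\lambda,b_i-b_j\rangle .\tag{4}$$
In particular these differences are continuous. As $y'\to\lambda\in Z$, the number $|G(y')|^2$ tends to $|\lambda|^2+(1-|\lambda|)^2\in[1/2,1]$. Hence
$$\tfrac12\le|G|\le2\quad\text{on a neighborhood of }Z.\tag{5}$$

For $|y|\le2$ put
$$w(y)=\sum_j\big(s_j(y)-|t_j(y)|\big)b_j+M\operatorname{dist}(y,Z)\sum_j t_j(y).$$
Off $Z$, the equality $w(y)=0$ would imply $G(y)=0$. On $Z$ we have
$$w(\lambda)=G(\lambda)=O\lambda+(1-|\lambda|)\theta\in E\setminus\{0\}.\tag{6}$$
So $w$ has no zeros.

On the sphere $|y|=2$, the map $w$ is continuous and is homotopic to $y\mapsto-y$ through maps without zeros. To see this, first deform the coefficient of $|t_j|$ to $0$ and the positive factor $M\operatorname{dist}(y,Z)$ to $1$, obtaining $G$. Next shrink the term containing $p$, which has norm at most $1$, obtaining $O$. Finally join $O$ to $-I$ in the orthogonal group.

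Use this homotopy on the shell $2\le|y|\le3$ to extend $w$ to $\mathbb R^n$, without zeros and with $w(y)=-y$ for $|y|\ge3$. The extended map is continuous at every point outside $Z^\circ$. By Lemma 1.3(c), it is continuous on every affine subspace of dimension at most $n-r$.

*Second step: the KKM map.* Let $K=[-4,4]^n$. The sets
$$N_j=\{y\in Z:\ s_j(y)>s_i(y)-\varepsilon\ \text{ for all }i\}$$
are open in $Z$. Put $Z_{b_j}=Z\setminus N_j$, and put $Z_x=Z$ for all other $x\in K$. Define
$$\Gamma(x)=\{y\in K:\langle w(y),x-y\rangle\le0\}\cup Z_x .$$
The first sets in these unions already form a KKM map, and each $Z_x$ is closed. Hence $\Gamma$ is an $(n-r)$-closed KKM map.

It has no common point. If $y\in K\setminus Z$, there is $x\in K$ with $\langle w(y),x-y\rangle>0$: move from $y$ in the direction $w(y)$ if $y$ is interior to $K$, and take $x=0$ otherwise. If $y\in Z$, choose $j$ with $s_j(y)$ maximal, so that $y\in N_j$. By (6) the numbers $s_i(y)$ are not all zero and have nonnegative sum. Since $y\perp E$, we get $\langle w(y),b_j-y\rangle=s_j(y)>0$. Thus $y\notin\Gamma(b_j)$.

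*Third step: verification of $(S_d)$.* Let $y\notin\Gamma(x)$. If $y\notin Z^\circ$, then $w$ is continuous at $y$. So $y\notin\operatorname{cl}\Gamma(x)$, and we may take $\Delta=[x,y]$.

Let $y\in Z^\circ$. Then $x=b_j$ and $y\in N_j$ for some $j$. Put
$$\Delta=\operatorname{conv}\Big(\{b_j\}\cup\big(y+(Y_j\cap[-1,1]^n)\big)\Big).$$
This polytope lies in $K$, contains $[x,y]$, and has dimension at most $d$. For $d=2$ it is a triangle or a segment. We show that it excludes all points $y'=\lambda'+z'$ close to $y$.

As $y'\to y$ with $z'\notin\Omega$, we have $w(y')\to w(y)$. Hence such points, when close to $y$, lie outside $\Gamma(b_j)$.

It remains to consider $y'\to y$ with $z'\in\Omega$. Then $y'\notin Z$, so it suffices to find $u\in\Delta$ with $\langle w(y'),u-y'\rangle>0$. Put $h=|z'|>0$. Near $y$ we have $h=\operatorname{dist}(y',Z)$. From now on $w$, $G$, $s_i$ and $t_i$ are evaluated at $y'$.

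By Lemma 1.3(b), the $E$-component of $y-y'$ is $-h(\theta+o(1))$. Its $Y$-component tends to $0$, and the $Y$-component of $w$ has norm at most $2Mh$. Using (5), we obtain
$$\langle w,y-y'\rangle=-h\big(\langle w,\theta\rangle+o(1)\big),\qquad|\langle w,\theta\rangle|\le\sqrt2\,|G|<3.\tag{7}$$
There are three cases.

If $s_j-|t_j|>\varepsilon$, take $u=b_j$. The $E$-component of $y'$ and the $Y$-component of $w$ tend to $0$, so
$$\langle w,u-y'\rangle=s_j-|t_j|+o(1)>0 .$$

If $|t_j|>\varepsilon$, take $u=y+t_j/|t_j|\in\Delta$. By (7),
$$\langle w,u-y'\rangle=Mh|t_j|+\langle w,y-y'\rangle\ge h\big(4-3+o(1)\big)>0 .$$

In the remaining case $s_j\le2\varepsilon$. By (4) and $y\in N_j$, we then have $s_i<3\varepsilon$ for all $i$, provided that $y'$ is close to $y$. Since $s_i=2s_i^+-|s_i|$,
$$\sqrt r\,\langle w,\theta\rangle=\sum_i(s_i-|t_i|)\le6r\varepsilon-\sum_i\big(|s_i|+|t_i|\big)\le\tfrac14-|G|\le-\tfrac14 .$$
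By (7), the point $u=y$ has the required property.

Thus $\Delta$ excludes a neighborhood of $y$. ∎

The two examples limit possible improvements of Lemma 1.1 and of [8, Theorem 2.2]. Once the segments are enlarged, the hypothesis on polytopes cannot be restricted to any fixed dimension.

**Corollary 2.2** *Let $m\ge1$.*

(I) *There is a KKM map on a polytope of dimension $2m$ which is $m$-closed, satisfies $(S_2)$ with triangles or segments, and has no common point. In particular it satisfies (A1) and (A4), and it satisfies (A2) for all polytopes of dimension at most $m$. No such $m$-closed map exists on a nonempty compact convex set of smaller dimension.*

(II) *There is a bounded single-valued operator $F$ on a simplex $K$ of dimension $2m+1$, continuous on all polytopes of dimension at most $m$, such that VI$(K,F)$ has no solution and the associated KKM map satisfies $(S_3)$.*

*Proof* We have $\beta(n,2)=\lfloor n/2\rfloor+1$, which exceeds $m$ exactly when $n\ge2m$. So (I) follows from Theorems 2.2 and 2.4.

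For (II), apply Theorem 2.3 with $n=2m+1$ and $d=1$. Every $y$ has a neighborhood excluded by a face of dimension at most one. For any $x$, the convex hull of this face and $[x,y]$ has dimension at most three and excludes the same neighborhood. ∎

**Remark 2.1**

(1) Theorems 2.2 and 2.4 make no assertion for $d=1$. In particular, we do not claim that $\lceil n/2\rceil$ is optimal under (A3) itself. It is optimal under $(E_1)$, where the test segment may be placed anywhere in $K$.

(2) In Theorem 2.1, closedness on polytopes of dimension at most $\alpha(n,d)$ cannot in general be replaced by transfer closedness on them. Take $K=[-1,1]^2$, $a=(1,0)$ and $b=(0,1)$, and put
$$\Gamma(0)=[0,a/2],\qquad\Gamma(a)=K\setminus\,]-a/2,a/2[\,,\qquad\Gamma(b)=\{y\in K:|y-a/2|\ge1/8\},$$
with $\Gamma(x)=K$ for all other $x$. Checking the subsets of $\{0,a,b\}$ shows that $\Gamma$ is a KKM map. The sets $\Gamma(0)\cap\Gamma(a)=\{a/2\}$ and $\Gamma(b)$ are closed and disjoint. Hence $(E_1)$ holds and there is no common point.

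Only $\Gamma(a)$ fails to be closed. A segment containing both $a$ and a point outside $\Gamma(a)$ lies in the horizontal axis, on which $\Gamma(a)$ is closed. So $\Gamma$ is transfer closed-valued on every segment, although $\alpha(2,1)=1$.

## Appendix

*Proof of Lemma 1.2* Suppose that (L1)–(L3) hold. The letters $u,v$ denote labelled vertices. For a set $J$ of labelled vertices, write $\Delta_J=\operatorname{conv}\bigcup_{v\in J}\Delta_v$.

*First step: a closed cover in general position.* Let $\mu_v$ be the barycentric coordinate of $v$, and let $\operatorname{st}(v)$ be its closed star. For positive weights $a_v$, to be chosen below, put
$$T_v=\{y\in\operatorname{st}(v):\ \mu_v(y)/a_v\ge\mu_u(y)/a_u\ \text{ for all }u\},\qquad J(y)=\{v:y\in T_v\}.$$
Let $W_0$ be the union of the simplices without labelled vertices.

The closed sets $T_v$ cover $D$. Indeed, if $y\notin W_0$, a vertex $v$ maximizing $\mu_v(y)/a_v$ has $\mu_v(y)>0$, and so $y\in T_v$. If $y\in W_0$, all $\mu_u(y)$ vanish. Then $y\in T_v$ for any labelled vertex $v$ of a maximal simplex containing $y$, and such a vertex exists by (L2).

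We claim that, for suitable weights, there is a finite union $W$ of polytopes in $D$ of dimension at most $m$ such that
$$y\notin\Delta_{J(y)}\qquad\forall y\in D\setminus W.\tag{8}$$
By (L2) we may include $W_0$ in $W$. Consider $y\notin W_0$ with $y\in\Delta_J$, where $J=J(y)$. Then $J$ consists of vertices of the smallest simplex $\sigma$ containing $y$. Moreover $y$ lies in the polytope $Q=\sigma\cap\Delta_J$, and $(\mu_v(y))_{v\in J}$ is a positive multiple of $a_J=(a_v)_{v\in J}$.

There are finitely many pairs $(\sigma,J)$ in which $J$ is a nonempty set of labelled vertices of $\sigma$ and $Q=\sigma\cap\Delta_J\ne\emptyset$. They do not depend on the weights. For each pair put $j=\operatorname{card}J$, and let $\widehat Q$ be the linear span of $Q\times\{1\}$. By (L3), $\dim\widehat Q\le m+j$. The functions $\mu_v$ are affine on $Q$, so there is a linear map
$$\Lambda:\widehat Q\to\mathbb R^J,\qquad \Lambda(y,1)=(\mu_v(y))_{v\in J}\quad(y\in Q).$$

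Choose the weights so that $a_J$ is outside the range of $\Lambda$ for every pair for which $\Lambda$ is not onto. This only requires avoiding finitely many proper linear subspaces. Such pairs contribute no points $y$.

For every other pair,
$$\dim\Lambda^{-1}(\mathbb Ra_J)=\dim\widehat Q-j+1\le m+1 .$$
Hence $\{y\in Q:\Lambda(y,1)\in\mathbb Ra_J\}$ is empty or is a polytope of dimension at most $m$. Adding these polytopes to $W_0$ proves (8).

*Second step: a continuous map without fixed points.* Put $P(y)=\{x\in K:y\notin\Gamma(x)\}$. The KKM property says that $y\notin\operatorname{conv}P(y)$.

Since $\Gamma$ is $m$-closed, every $W\setminus\Gamma(x)$ is open in $W$. By (L1), these sets with $x\in\Delta_v$ cover the compact set $W\cap T_v$. A partition of unity subordinate to a finite subcover gives a continuous map
$$g_v:W\cap T_v\to\Delta_v\quad\text{with}\quad g_v(y)\in\operatorname{conv}P(y).$$
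Extend it to a continuous map $g_v:D\to\Delta_v$, using Tietze's theorem followed by the nearest point projection onto $\Delta_v$. If $W\cap T_v=\emptyset$, take any constant map into $\Delta_v$. Then
$$y\notin\operatorname{conv}\{g_v(y):y\in T_v\}\qquad\forall y\in D.\tag{9}$$
For $y\in W$ this follows from the KKM property, and for $y\notin W$ it follows from (8).

There is $\eta>0$ such that
$$y\notin\operatorname{conv}\{g_v(y):\operatorname{dist}(y,T_v)<\eta\}\qquad\forall y\in D.$$
Otherwise, take counterexamples $y_l$ for $\eta=1/l$, and pass to a convergent subsequence on which the set of vertices involved is constant. Its limit contradicts (9).

Consequently
$$g(y)=\frac{\sum_v\big(\eta-\operatorname{dist}(y,T_v)\big)^+g_v(y)}{\sum_v\big(\eta-\operatorname{dist}(y,T_v)\big)^+}$$
is a continuous map of $D$ into itself without fixed points. This contradicts Brouwer's theorem. ∎
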